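# A SHORT PROOF OF THE CONVEX COST CLOSURE BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex cost closure (CCC) problem is to minimize a sum of convex functions of $n$ bounded integer variables under $m$ order constraints. Hochbaum and Queyranne gave the time bound $O(mn\log\frac{n^2}{m}+n\log U)$, where $U$ is the largest range of a variable and arithmetic and function evaluations have unit cost. We give a short proof of this bound. The underlying threshold theorem follows from one exchange inequality. The algorithm is a halving recursion in which no flow or label is passed from one call to another. Beyond max-flow min-cut, the only result assumed is the bound of Gallo, Grigoriadis, and Tarjan for an increasing sequence of $O(n)$ parameter values on a fixed network. We also recover the bounds $O(mn\log\frac{n^2}{m})$ for quadratic costs and $O(n\log U)$ for a path.

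**Key words.** minimum closure, isotonic regression, separable convex costs, parametric maximum flow

**AMS subject classifications.** 68R10, 90C25, 90C27

## 1. Introduction.

Estimates are often required to respect a ranking that the data violate. When each estimate carries a convex loss, the best fit solves the following problem on a directed graph $G=(V,A)$ with $n$ nodes and $m$ arcs:

$$
\begin{array}{lll}
\text{(CCC)}\quad \text{Min} & F(x)=\sum_{j\in V} f_j(x_j) & \\
\text{subject to} & x_i\ge x_j, & (i,j)\in A,\\
& \ell_j\le x_j\le u_j,\quad x_j \text{ integer}, & j\in V.
\end{array}
$$

The bounds $\ell_j\le u_j$ are integers, and $U=\max_j(u_j-\ell_j)$. Convexity means that the differences $f_j'(\alpha)=f_j(\alpha+1)-f_j(\alpha)$ are nondecreasing in the integer $\alpha$. The graph has no loops or repeated arcs, but it may have cycles.

We use the unit cost model of [9]: an evaluation of $f_j$, a comparison, and an arithmetic operation (including rounding) each take constant time. Logarithms inside $O(\cdot)$ are taken to be at least 1. Our purpose is a simpler proof of the main result of Hochbaum and Queyranne [9].

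THEOREM 1.1. *In the unit cost model, CCC can be solved, or shown to be infeasible, in time $O(mn\log\frac{n^2}{m}+n\log U)$.*

An isolated node is handled by binary search in time $O(\log U)$. We therefore assume that there are none, so that $m\ge n/2$.

Section 2 compares the proof with earlier work. Section 3 states what is needed about minimum cuts, and section 4 removes the bounds on the variables. Section 5 proves the threshold theorem. Section 6 gives the algorithm and proves Theorem 1.1. Sections 7 and 8 treat special cases and continuous variables, and section 9 concludes.

## 2. Related literature.

The proof in [9] has two parts. A threshold theorem, extending earlier work of Picard and Queyranne, identifies the level sets of an optimal solution with minimum closed sets. These sets are then found by adapting the breakpoint algorithm of Gallo, Grigoriadis, and Tarjan [5]. Hochbaum [8] applies the same approach to Markov random fields. Chambolle and Darbon [4] develop the level set method for total variation.

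Most of the difficulty is in the second part. Flows and distance labels are inherited through a recursion that contracts the network. Each run is then accounted for as a continuation, a restart, a new run, or an abandoned run. The analysis also treats a monotone sequence of parameter values as costing one run plus capacity updates, although bisection can produce about $\log U$ values, which may be far more than $n$.

The simpler methods that we know give other bounds. Axiotis et al. [2] find a balanced split by binary search and recurse. Their cost is that of a maximum flow multiplied by logarithms of both $n$ and the parameter range. Beines et al. [3] find the breakpoints in increasing order in time $O(n^2m)$, provided that roots of the capacity functions can be computed.

We borrow three ideas.

- Running a forward and a reverse flow computation side by side is due to [5]. Gusfield and Martel [7] handle parameter values in any order, and Lemma 3.2, which we prove, is an easy case of their result.
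- Searching until the split is balanced, and only then recursing, is as in [2].
- Cutting a group of variables at the minimizer of their summed costs is the partitioning method of Maxwell and Muckstadt [12]. See Luss and Rosset [11] for general convex losses.

The unit moves in section 5 are also of a kind familiar from discrete convex analysis [13].

The step that we have not found elsewhere is to search for the minimizer of the summed costs only for as long as one amortized cut computation takes. The cuts that follow either separate some variables or confirm the whole search. This gives the additive term $n\log U$ while using the flow algorithm only through its stated running time. Each call works on one fixed network and starts from scratch, so the contractions and the accounting of inherited runs are no longer needed.

## 3. Minimum closures along a search.

A set $S\subseteq V$ is *closed* if $j\in S$ and $(i,j)\in A$ imply $i\in S$. Given node weights $w$, write $w(S)=\sum_{j\in S}w(j)$. Unions and intersections of closed sets are closed, and
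$$w(S\cap T)+w(S\cup T)=w(S)+w(T).$$
Hence the intersection of two closed sets of minimum weight is another one. The intersection of all of them is the *least minimum closed set*.

Picard's reduction [14] finds this set. Add a source $s$, a sink $t$, and for each node $j$ arcs $(s,j)$ and $(j,t)$ with capacities $\max\{w(j),0\}$ and $\max\{-w(j),0\}$. Give the original arcs infinite capacity, or any capacity above $\sum_j|w(j)|$. The cut with sink side $S\cup\{t\}$ avoids the original arcs exactly when $S$ is closed, and its capacity is then $w(S)$ plus a constant. So the least minimum closed set consists of the nodes that can reach $t$ in the residual graph of any maximum flow.

We cite the following bound, obtained by warm starting the push-relabel algorithm of Goldberg and Tarjan [6].

THEOREM 3.1 (Gallo, Grigoriadis, and Tarjan [5]). *Consider a network with $N$ nodes and $E\ge N-1$ arcs whose capacities depend on a parameter and can each be evaluated in constant time. Suppose that the capacities of arcs leaving $s$ are nondecreasing, those of arcs entering $t$ are nonincreasing, and the others are constant. Then maximum flows for an increasing sequence of $O(N)$ parameter values, given on-line, can be computed in total time $O(NE\log\frac{N^2}{E})$.*

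For a graph $H$ with $\nu$ nodes, let $\mu$ be its number of nodes plus arcs, so that $\nu\le\mu\le\nu^2$. Define
$$P(H)=\mu\log_2\frac{4\nu^2}{\mu}.$$
This expression increases with $\mu$ on $(0,\nu^2]$. Thus $P(H)\ge\nu\log_2(4\nu)$, and clearly $P(H)\ge\mu$.

A *search* is a sequence of values presented on-line in which the caller, after receiving the answer for a value, declares either that all later values will be larger or that all will be smaller.

LEMMA 3.2. *Let the nodes of $H$ have weights $w_\alpha(j)$ that are nondecreasing in $\alpha$ and computable in constant time. The least minimum closed sets for a search of $r$ values of $\alpha$ can be found in total time $O((\nu+r)P(H))$.*

*Proof.* For an increasing sequence, apply Theorem 3.1 to Picard's network, starting afresh after every $\nu$ values. Each closed set is read from the flow in time $O(\mu)$. For a decreasing sequence, do the same with all arcs reversed, $s$ and $t$ exchanged, and parameter $-\alpha$.

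For a search, keep one copy of each of these two algorithms. Give each new value to both, and alternate their steps until one answers. If later values are declared larger, let the increasing copy finish and undo the steps just made by the decreasing copy, using a log of its memory writes. If they are declared smaller, do the opposite.

The values retained by each copy, followed by the next value, are always in the order that copy requires. The retained work therefore totals $O((\nu+r)P(H))$. For each value, the undone copy made at most one step more than the retained one. ∎

## 4. Feasibility and removal of the bounds.

Call $x\in\mathbb Z^V$ *isotone* if $x_i\ge x_j$ for all $(i,j)\in A$. Sums, maxima, and minima of isotone vectors are isotone. A set $S$ is closed exactly when its indicator vector $\mathbf 1_S$ is isotone.

Let $z_i$ be the largest $\ell_j$ over the nodes $j$ reachable from $i$, including $i$ itself. Then $z$ is the least isotone vector with $z\ge\ell$, so CCC is feasible if and only if $z\le u$. This test takes time $O(mn)$, and we assume from now on that it succeeds.

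Let $c_j=\max\{|f_j'(\ell_j)|,|f_j'(u_j-1)|\}$, with $c_j=0$ if $\ell_j=u_j$, and fix any $M>\sum_j c_j$. As in [9], extend $f_j$ to a convex function on $\mathbb Z$, with slope $-M$ to the left of $\ell_j$ and slope $M$ to the right of $u_j$.

LEMMA 4.1. *The minimizers of $F$ over all isotone vectors are exactly the optimal solutions of CCC.*

*Proof.* Minimizers exist because $F(x)\to\infty$ as $\|x\|\to\infty$. It suffices to show that they satisfy the bounds. Suppose that $x$ is isotone and $x_i>u_i$, and let $D=\{j:x_j>z_j\}$. The vector
$$x-\mathbf 1_D=\max\{x-\mathbf 1_V,\min\{x,z\}\}$$
is isotone. Passing to it lowers the cost of $i$ by $M$. Every other $j\in D$ stays at or above $\ell_j$, so its cost rises by at most $c_j$. Hence $x$ is not a minimizer. The case $x_i<\ell_i$ is symmetric. ∎

## 5. The threshold theorem.

For an integer $\alpha$, give node $j$ the weight $w_\alpha(j)=f_j'(\alpha)$, and let $S_\alpha$ be the least minimum closed set of $G$. Fix an optimal solution $x^*$ whose coordinate sum is as small as possible.

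THEOREM 5.1. *For every integer $\alpha$, $S_\alpha=\{j:x_j^*>\alpha\}$.*

*Proof.* Put $S=S_\alpha$ and $X=\{j:x_j^*>\alpha\}$. Both sets are closed. Let
$$y=(x^*-\mathbf 1_X)+\mathbf 1_S.$$
Subtracting 1 from every integer above $\alpha$ is a nondecreasing map of $\mathbb Z$. Thus $x^*-\mathbf 1_X$ is isotone, and so is $y$.

A coordinate $j\in S\setminus X$ rises by one from a value at most $\alpha$, which by convexity costs at most $w_\alpha(j)$. A coordinate $j\in X\setminus S$ falls by one from a value at least $\alpha+1$, which saves at least $w_\alpha(j)$. No other coordinate changes. By Lemma 4.1,
$$0\le F(y)-F(x^*)\le w_\alpha(S)-w_\alpha(X)\le 0.$$
So $X$ has minimum weight, which gives $S\subseteq X$. Also $y$ is optimal, which gives $|S|\ge|X|$ by the choice of $x^*$. Therefore $S=X$. ∎

COROLLARY 5.2. *If $C\subseteq S_\alpha\subseteq D$ with $C$ and $D$ closed, then $S_\alpha\setminus C$ is the least minimum closed set of the induced graph $G[D\setminus C]$ for the weights $w_\alpha$.*

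*Proof.* The map $T\mapsto C\cup T$ is a bijection from the closed sets of $G[D\setminus C]$ to the closed sets of $G$ between $C$ and $D$. It preserves inclusion and adds a constant to the weight. ∎

## 6. The algorithm.

### 6.1. Blocks.

A *block* is a triple $(W,a,b)$ with integers $a\le b$ and
$$W=\{j:a\le x_j^*\le b\}=S_{a-1}\setminus S_b.$$
For $a\le\alpha<b$, Corollary 5.2 shows that $S_\alpha\cap W$ is the least minimum closed set of $G[W]$. Once this set is known, we can *split* the block at $\alpha$ into the two blocks
$$(W\setminus S_\alpha,\ a,\ \alpha)\qquad\text{and}\qquad(W\cap S_\alpha,\ \alpha+1,\ b).$$

To obtain initial blocks, sort the bounds and find the connected components $[a,b]$ of the union of the real intervals $[\ell_j,u_j]$. Assign each node to the component containing its interval. The resulting blocks partition $V$, and each has $b-a\le nU$.

### 6.2. The procedure.

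We apply the following procedure to each initial block.

> PROCEDURE SOLVE $(W,a,b)$.
>
> Fix $H=G[W]$, $\nu=|W|$, $P=P(H)$, and $k=\lceil P/\nu\rceil$ for this call.
>
> While $|W|>\nu/2$ and $a<b$, perform a *round* consisting of two steps.
>
> - **Step 1.** Set $[p,q]\leftarrow[a,b]$. Halve $[p,q]$ as follows, $k$ times or until $p=q$. Let $\beta=\lfloor(p+q)/2\rfloor$. If $w_\beta(W)\ge0$, set $q\leftarrow\beta$; otherwise set $p\leftarrow\beta+1$.
> - **Step 2.** For $\alpha=p-1$ and then for $\alpha=q$, do the following if $a\le\alpha<b$. Split the current block at $\alpha$. Replace $(W,a,b)$ by the part with more nodes, breaking ties arbitrarily, and put the other part aside.
>
> After the loop, if $a=b$, output $x_j^*=a$ for all $j\in W$. Otherwise put $(W,a,b)$ aside.
>
> Call SOLVE on every nonempty block that was put aside.

The values at which one call splits form a search: later values are larger if the upper part is kept, and smaller if the lower part is kept. We compute all these splits by Lemma 3.2 on the fixed graph $H$, intersecting each answer with the current $W$. Step 1 only adds up weights and computes no cut.

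LEMMA 6.1. *A round that removes no node from $W$ ends with $[a,b]=[p,q]$.*

*Proof.* We claim that throughout Step 1 some $j\in W$ has $x_j^*\ge p$ and some $j\in W$ has $x_j^*\le q$. This holds at the start. Both $\emptyset$ and $W$ are closed in $G[W]$. If $w_\beta(W)\ge0$, the least minimum closed set $S_\beta\cap W$ cannot be $W$, so some $j\in W$ has $x_j^*\le\beta$. If $w_\beta(W)<0$, it cannot be empty, so some $j\in W$ has $x_j^*\ge\beta+1$. This proves the claim.

Now suppose that no node is removed. If $a<p$, the split at $p-1$ has a nonempty upper part, which must be the part kept, so $a$ becomes $p$. Likewise, if $q<b$, the split at $q$ has a nonempty lower part, so $b$ becomes $q$. ∎

### 6.3. Correctness and complexity.

*Proof of Theorem 1.1.* Every triple formed is a block, so the values output are those of $x^*$. It remains to bound the time.

Define the *height* of a node whose current block is $(W,a,b)$ to be $\lceil\log_2(b-a+1)\rceil$. Heights are nonnegative and never increase. Consider one call, excluding its recursive calls, and let $\Delta$ be the total decrease in height that it causes.

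At most $\nu$ rounds remove a node, and at most one ends with $a=b$. By Lemma 6.1, every other round halves the interval $k$ times for more than $\nu/2$ nodes, and so lowers the total height by at least $k\nu/2\ge P/2$. The number $r$ of rounds therefore satisfies
$$r\le\nu+1+2\Delta/P.$$
Step 1 takes time $O(k\nu)=O(P)$ per round. The at most $2r$ splits take time $O((\nu+r)P)$ by Lemma 3.2, and the induced graphs for the recursive calls are built in time $O(P)$. Hence the call takes time
$$O(\nu P+\Delta).\tag{6.1}$$

We sum (6.1) over all calls. The terms $\Delta$ add up to at most the initial total height, which is at most $n\lceil\log_2(nU+1)\rceil$.

Every block put aside by a call has at most $\nu/2$ nodes. The calls at depth $d$ thus work on disjoint subgraphs $H_i$ with $\nu_i\le n/2^d$ nodes each. Let $\mu_i$ count the nodes and arcs of $H_i$, and put $\bar\mu=\sum_i\mu_i\le n+m$. By concavity of the logarithm,
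$$\sum_iP(H_i)\le\bar\mu\log_2\frac{4\sum_i\nu_i^2}{\bar\mu}\le\bar\mu\log_2\frac{4n^2}{\bar\mu}\le P(G).$$
So the terms $\nu P$ add up to at most $\sum_{d\ge0}2^{-d}nP(G)=2nP(G)$.

Including the feasibility test and the sorting, the total time is $O(nP(G)+n\log n+n\log U)$. Since $n\log_2n\le P(G)=O(m\log\frac{n^2}{m})$, this is the stated bound. ∎

## 7. Special cases.

### 7.1. Quadratic costs.

COROLLARY 7.1. *If the $f_j$ are convex quadratics given by their coefficients, CCC can be solved in $O(mn\log\frac{n^2}{m})$ operations.*

*Proof.* The proof of Lemma 6.1 does not depend on $k$, so Step 1 may be carried on until $p=q$. Its result is then the least integer $\beta\in[a,b)$ with $w_\beta(W)\ge0$, or $b$ if there is none.

This value can be computed directly. The bounds of the nodes in $W$ divide $\mathbb Z$ into at most $2\nu+1$ intervals, on each of which the nondecreasing function $\beta\mapsto w_\beta(W)$ is affine. Sort the bounds, locate the right interval by binary search, and solve one linear inequality. This takes time $O(\nu\log\nu)=O(P)$.

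Every round now removes a node or ends with $a=b$. Hence $r\le\nu+1$, and the term $\Delta$ drops out of (6.1). ∎

### 7.2. Isotonic regression.

For a path no flow computation is needed. Ahuja and Orlin [1] give a scaling algorithm for this case.

COROLLARY 7.2. *If the order constraints are $x_1\le\dots\le x_n$, CCC can be solved in time $O(n\log U)$.*

*Proof.* Replace the lower bounds by their prefix maxima and the upper bounds by their suffix minima. This takes time $O(n)$, preserves the feasible set, and decides feasibility. We may assume $U\ge1$. The closed sets of a subpath are its suffixes, so one scan finds its least minimum closed set.

For a multiple $\alpha$ of $U$, Corollary 5.2 applies with $C=\{j:\ell_j>\alpha\}$ and $D=\{j:u_j>\alpha\}$. Node $j$ can belong to $D\setminus C$ only for the multiple $\alpha=U\lceil\ell_j/U\rceil$. Scanning the nonempty subpaths $D\setminus C$ therefore takes total time $O(n)$, and it partitions $V$ into blocks with intervals of the form $[iU+1,(i+1)U]$.

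Now split every nonempty block with $a<b$ at its midpoint, and repeat. At most $\lceil\log_2U\rceil$ passes are needed, each taking time $O(n)$. ∎

## 8. The continuous problem.

Suppose that the variables are real, each $f_j$ is continuous and convex on $[\ell_j,u_j]$, and the bounds are multiples of $\epsilon>0$. Theorem 1.1 finds an optimal point $x$ of the $\epsilon$-grid in time $O(mn\log\frac{n^2}{m}+n\log\frac U\epsilon)$. A proximity argument in the manner of Hochbaum and Shanthikumar [10] shows that this point is $\epsilon$-accurate.

LEMMA 8.1. *Under these assumptions, some real optimal solution $y$ satisfies $\|y-x\|_\infty<\epsilon$.*

*Proof.* Scale so that $\epsilon=1$, and take a real optimal solution $y$ nearest to $x$ in Euclidean distance. Suppose that $\delta=\max_j(y_j-x_j)\ge1$, and let $D$ be the set of nodes attaining the maximum.

An arc $(i,j)$ entering $D$ has $x_i-x_j>y_i-y_j\ge0$, and an arc leaving $D$ has $y_i-y_j>x_i-x_j\ge0$. Also $x_j+1\le y_j$ on $D$. Hence $x+\mathbf 1_D$ is feasible, and so is $y-\eta\mathbf 1_D$ for small $\eta>0$.

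The convex function $g(\tau)=\sum_{j\in D}f_j(x_j+\tau)$ has $g(1)\ge g(0)$, by the optimality of $x$. It follows that $g(\delta)\ge g(0)$, and then that $g(\delta-\eta)\le g(\delta)$. So $y-\eta\mathbf 1_D$ is optimal and nearer to $x$, a contradiction. The case $\max_j(x_j-y_j)\ge1$ is symmetric. ∎

## 9. Conclusions.

The two terms in Theorem 1.1 come from two separate sums. The minimum cut term is a geometric series over subgraphs of halving size, and the term $n\log U$ comes from the total height of the variables. Flows enter only through Lemma 3.2, so any algorithm that meets the guarantee of Theorem 3.1 can replace push-relabel without a change in the proof.
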